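# Limits of Bayesian Active Learning for Simulation Surrogates on a Random ReLU Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning aims to reduce the number of simulator runs needed to train a neural surrogate. Wu et al. support their acquisition function, Latent Information Gain (LIG), by analyzing a linear random feature map of width $d$, where their error bounds for LIG and random sampling differ by a factor $d$. We determine how large the gain can be once the map contains a ReLU. Our model is Gaussian Bayesian regression on the normalized output of one frozen, bias-free, Gaussian ReLU layer with $K$ inputs.

For all $d\ge K\ge6$, we prove a lower bound on the latent error of every acquisition function, and show that random sampling attains it after $O(d\log d)$ runs. The same holds for worst-case prediction error once the data outweigh the prior. The constants depend only on the failure probability. When $K\to\infty$ and $d\sim\alpha K^\beta$ with $\beta>1$, the best large-budget gain in prediction tends to one exactly when $\beta$ is not an even integer. When $d=K\to\infty$, the best large-budget gain in latent mean squared error tends to $2.465\ldots$. When $K=2$, the gain in prediction is unbounded.

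## 1 Introduction

Stochastic simulators of epidemics and chemical reactions are costly to run. A neural surrogate can replace them, but its training data also come from the simulator. Bayesian active learning tries to lower this cost by choosing the parameters of each run.

Wu et al. [1] choose parameters by maximizing Latent Information Gain (LIG). To analyze this rule, they freeze a feature map and learn only the last layer. For a normalized linear map given by a $d\times d$ Gaussian matrix, they bound the error after $k$ runs with noise level $\sigma$ by $O(\sigma d/\sqrt k)$ for LIG and $O(\sigma d^2/\sqrt k)$ for random sampling. They motivate this model by wide networks, whose features stay close to their random initialization.

Such networks, however, are nonlinear, and their width can greatly exceed the number $K$ of simulator parameters. The learner can then reach only a thin set of feature vectors. Whether this set contains unusually informative queries depends on its extreme points, which an average-case analysis does not control.

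We show that, for one bias-free random ReLU layer with at least six inputs, no acquisition function has a large-budget advantage that grows with the dimension. Our contributions are:

- A lower bound for every acquisition function, for all $d\ge K\ge6$. Random sampling matches it up to a constant after $O(d\log d)$ runs. For prediction error, the data must also outweigh the prior.
- A classification of the widths $d\sim\alpha K^\beta$, $\beta>1$, as $K\to\infty$. Random sampling is asymptotically optimal for prediction, constant included, except at $\beta=2,4,6,\ldots$.
- Two examples: the exact limiting gain in latent error for a square layer, and an unbounded gain in prediction for two inputs.

## 2 Related Work

**Bayesian Active Learning and Experimental Design.** The closest result is Theorem 1 of [1]. It concerns linear maps, and our results do not contradict it. Kiefer and Wolfowitz [2] identify the optimal worst-case prediction variance, and Wynn [3] shows that greedy selection approaches it. Mussmann [4] compares myopic and optimal selection in Bayesian linear regression. Castro et al. [5] show that active learning does not improve rates over Hölder classes in fixed dimension. We compare optimal and random selection on a finite random network, uniformly in dimension and width.

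**Random ReLU Features.** The ReLU kernel and its harmonic expansion are given in [6, 7]. Ghorbani et al. [8] determine mean-square approximation errors at polynomial widths, and we use their Gram matrix estimate. Liu et al. [9] find the order of the Gram eigenvalues for quasi-uniform weights in fixed dimension. The papers [10, 11] bound the smallest eigenvalue through the minimum separation. In low dimension the closest pair of random weights is far closer than a typical neighboring pair, so we need a separate bound for each neuron.

**Least Squares from Random Samples.** Stability of least squares is governed by the largest leverage score [12]. In a different random-network setting, Ballarin et al. [13] assume that a ridge version of this score is of the order of the width. We prove a bound of that order for our model, without regularization and with a dimension-free constant.

## 3 Methodology

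### 3.1 Surrogate Model

Let $W\in\mathbb R^{d\times K}$ have independent standard Gaussian entries, and put
$$\Psi(\theta)=\frac{(W\theta)_+}{\|(W\theta)_+\|},\qquad\theta\in\mathbb R^K,$$
with $0/0=0$. As in [1], a run at $\theta$ returns $X=\langle\Psi(\theta),z^*\rangle+\epsilon$. The noises are independent $\mathcal N(0,\sigma^2)$, and the prior is $z^*\sim\mathcal N(0,\sigma^2\lambda^{-1}I)$.

However the first $k$ queries were chosen, the posterior covariance is $\sigma^2V_k^{-1}$, where
$$V_k=\lambda I+\sum_{s\le k}\Psi(\theta_s)\Psi(\theta_s)^\top .$$
The smallest posterior mean squared errors for the latent vector and for the hardest prediction are
$$R_{\rm lat}=\sigma^2\operatorname{tr}V_k^{-1},\qquad R_{\rm pred}=\sigma^2\sup_\theta\Psi(\theta)^\top V_k^{-1}\Psi(\theta).$$

### 3.2 Acquisition Functions

**Latent Information Gain.** In this model LIG maximizes $\frac12\log(1+\Psi(\theta)^\top V_k^{-1}\Psi(\theta))$. Our lower bounds cover every query sequence, so they also apply to batch and non-myopic rules that know $W$.

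**Random Sampling.** Queries are independent $\mathcal N(0,I_K)$ vectors. Put $\Sigma=\mathbb E_\theta\Psi\Psi^\top$. This matrix is almost surely invertible, because different neurons have kinks on different hyperplanes.

**Best Possible Gain.** Let $M$ range over the invertible second-moment matrices of $\Psi$ under arbitrary query distributions. By [2], $\inf_M\sup_\theta\Psi^\top M^{-1}\Psi=d$. Hence, as $k\to\infty$, the ratios of the risks of random sampling to the smallest possible risks tend to
$$\Gamma_{\rm lat}=\frac{\operatorname{tr}\Sigma^{-1}}{\inf_M\operatorname{tr}M^{-1}},\qquad\Gamma_{\rm pred}=\frac1d\sup_\theta\Psi(\theta)^\top\Sigma^{-1}\Psi(\theta).$$
Both are at least one. They are the largest factors by which active learning can reduce a large simulation budget.

### 3.3 Theoretical Analysis

Define
$$D_j=\binom{K-1+j}{j},\qquad L_j=\frac{j(j+K)}K,\qquad\ell=\max\{j:D_j\le d\},\qquad L=L_\ell.$$
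The number $L$ is bounded when $d$ is at most a fixed power of $K$. It has order $Kd^{2/(K-1)}$ when $d\ge4^K$.

**Theorem 1.** *For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. For all $d\ge K\ge6$, with probability at least $1-\eta$ over $W$, statements (a) and (b) hold for all $\lambda>0$ and $k\ge1$, where $\bar k=k+\lambda dL^{3/2}$.*

*(a) Every sequence of $k$ queries satisfies*
$$R_{\rm lat}\ge\frac{\sigma^2d^2L^{3/2}}{C_\eta\bar k},\qquad R_{\rm pred}\ge\frac{\sigma^2d}{C_\eta\bar k}.$$

*(b) If $\delta\in(0,1)$ and $k\ge C_\eta d\log(d/\delta)$, then with probability at least $1-\delta$ random sampling satisfies*
$$R_{\rm lat}\le\frac{C_\eta\sigma^2d^2L^{3/2}}{\bar k},\qquad R_{\rm pred}\le\frac{C_\eta\sigma^2d}{k}.$$

*In particular, $\Gamma_{\rm lat},\Gamma_{\rm pred}\le C_\eta^2$.*

The latent bounds match for every $\lambda$. The prediction bounds match once $k\ge\lambda dL^{3/2}$.

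The proof, in Appendix A.2, splits the ReLU into a polynomial and a remainder. The polynomial occupies at most a third of the latent directions. The remainder is small for every query, so no query reveals much about the other directions.

**Theorem 2.** *Let $K\to\infty$ and $d/K^\beta\to\alpha\in(0,\infty)$, where $\beta>1$.*

*(a) If $\beta$ is not an even integer, then $\Gamma_{\rm lat}\to1$ and $\Gamma_{\rm pred}\to1$ in probability.*

*(b) If $\beta$ is an even integer, there is $c_{\alpha,\beta}>0$ such that $\mathbb P(\Gamma_{\rm pred}\ge1+c_{\alpha,\beta})\to1$.*

At the exceptional widths, the number of neurons is comparable to the number of spherical harmonics of a degree present in the ReLU. The proof, in Appendix A.3, exploits this by querying the network at its own weight vectors.

## 4 Examples

**Square Layer.** For $d=K$, our feature map is that of [1] with a ReLU inserted.

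**Proposition 1.** *If $d=K\to\infty$, then in probability*
$$\Gamma_{\rm lat}\to\sqrt{\frac{5\pi-2}{\pi-2}}-1=2.465\ldots$$

In this limit the root mean squared error can be improved by a factor of about $1.57$, and no more.

**Two Parameters.** Some restriction on $K$ is necessary in Theorem 1.

**Proposition 2.** *If $K=2$ and $d\to\infty$, then $\Gamma_{\rm pred}\ge\sqrt d/(2\log d)$ with probability tending to one.*

Both propositions are proved in Appendix A.4.

## 5 Conclusion

On one bias-free random ReLU layer with $d\ge K\ge6$, active learning saves at most a constant fraction of a large simulation budget. At superlinear polynomial widths other than even powers of $K$, even that fraction vanishes as $K\to\infty$. The growing advantage suggested by the linear analysis of [1] therefore cannot be extended to this model by any acquisition function.

We have not treated $K=3,4,5$ or found the limit of $\Gamma_{\rm lat}$ at even $\beta$. Our results also do not cover biases, depth, trained features or restricted parameter ranges, so they do not address the experiments of [1].

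## References

[1] D. Wu, R. Niu, M. Chinazzi, A. Vespignani, Y.-A. Ma, R. Yu. Deep Bayesian active learning for accelerating stochastic simulation. KDD, 2023.

[2] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.

[3] H. Wynn. The sequential generation of D-optimum experimental designs. Ann. Math. Statist., 1970.

[4] S. Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642.

[5] R. Castro, R. Willett, R. Nowak. Faster rates in regression via active learning. NIPS, 2005.

[6] Y. Cho, L. Saul. Kernel methods for deep learning. NIPS, 2009.

[7] F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.

[8] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021. arXiv:1904.12191.

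[9] X. Liu, T. Mao, J. Xu. Condition numbers and eigenvalue spectra of shallow networks on spheres. arXiv:2511.02625.

[10] K. Karhadkar, M. Murray, G. Montúfar. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. arXiv:2405.14630.

[11] L. Becchetti, M. Russo, R. Skorupinski. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855.

[12] A. Cohen, M. Davenport, D. Leviatan. On the stability and accuracy of least squares approximations. Found. Comput. Math., 2013.

[13] G. Ballarin, L. Gonon, L. Grigoryeva. Statistical inference with ill-conditioned random weight neural network sieves. arXiv:2611.26410.

[14] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[15] K. Atkinson, W. Han. *Spherical Harmonics and Approximations on the Unit Sphere.* Springer, 2012.

[16] Q. Nguyen, M. Mondelli, G. Montúfar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. ICML, 2021.

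[17] K. Ball. Eigenvalues of Euclidean distance matrices. J. Approx. Theory, 1992.

[18] F. Narcowich, J. Ward. Norms of inverses and condition numbers for matrices associated with scattered data. J. Approx. Theory, 1991.

## A Theoretical Analysis

### A.1 Preliminaries

In A.1 and A.2, $C$, $c$ and the constants in $\asymp$ are absolute. We write $A\lesssim B$ if for each $\eta>0$ there is $C_\eta$ such that $\mathbb P(A>C_\eta B)\le\eta$ for all $d\ge K\ge6$.

Since $\Psi$ is invariant under positive scaling, we use queries $x$ on the unit sphere $\mathbb S$, with uniform probability measure $\mu$. Write row $i$ of $W$ as $\sqrt Ks_iw_i$, where $w_i\sim\mu$ and $Ks_i^2\sim\chi^2_K$ are independent. Put $S=\operatorname{diag}(s_i)$ and $\varphi(t)=\sqrt K\,t_+$. For a function $f$, let $\mathbf f(x)=(f(w_i\cdot x))_{i\le d}$. Then $(Wx)_+=S\boldsymbol\varphi(x)$. Set $G=\int\boldsymbol\varphi\boldsymbol\varphi^\top d\mu$.

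**Concentration.** With probability at least $1-e^{-d/2}$ we have $\|W\|\le3\sqrt d$, and hence
$$\Sigma\succeq SGS/(9d).\tag{1}$$
For fixed $x$ and $\varepsilon\in(0,1)$, Bernstein's inequality gives
$$\mathbb P\big(\big|\|(Wx)_+\|^2-d/2\big|>\varepsilon d\big)\le2e^{-c\varepsilon^2d}.\tag{2}$$
The map $x\mapsto\|(Wx)_+\|$ is $\|W\|$-Lipschitz. A net of size $(3/\varepsilon)^K$ therefore shows that, in probability,
$$\|(Wx)_+\|^2=(1+o(1))\,d/2\quad\text{uniformly in }x,\quad\text{if }d/K\to\infty.\tag{3}$$
If $K\to\infty$ and $d$ is polynomial in $K$, then also $\|S-I\|\to0$ in probability.

We use the matrix Chernoff bound [14]. If $v_1,\ldots,v_k\in\mathbb R^n$ are i.i.d. with $\mathbb Ev_iv_i^\top=I$ and $\|v_i\|^2\le R$, then
$$\mathbb P\Big(\Big\|\frac1k\sum_i v_iv_i^\top-I\Big\|>\varepsilon\Big)\le2ne^{-\varepsilon^2k/(3R)},\qquad0<\varepsilon<1.\tag{4}$$

**Spherical harmonics.** The standard identities below can be found in [15]. The variable $t=w\cdot x$ has density $\rho(t)=\rho_0(1-t^2)^{(K-3)/2}$, with $\rho_0\asymp\sqrt K$. Thus $1-t^2\sim\mathrm{Beta}(\frac{K-1}2,\frac12)$. Comparing densities with $\mathrm{Beta}(a,1)$ gives
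$$v\sim\mathrm{Beta}(a,\tfrac12)\quad\Longrightarrow\quad\mathbb P(v\le y)\le y^a.\tag{5}$$

The harmonics of degree $j$ have dimension
$$N_j=\frac{2j+K-2}{j+K-2}\binom{j+K-2}j\le\frac{2KD_j}{j+K},$$
and $D_j=N_j+N_{j-2}+\cdots$. Let $P_j$ be the Gegenbauer polynomial with $P_j(1)=1$. The polynomials $q_j=\sqrt{N_j}P_j$ are orthonormal for $\rho$ and satisfy
$$\mathcal Lq_j:=(1-t^2)q_j''-(K-1)tq_j'=-j(j+K-2)q_j,$$
$$\int q_j(w\cdot y)\,q_{j'}(x\cdot y)\,d\mu(y)=\mathbf 1_{j=j'}P_j(w\cdot x).\tag{6}$$
In rising factorials, $|P_{2n}(0)|=(\frac12)_n/(\frac{K-1}2)_n$. Also $(a)_n/(a+\frac12)_n\asymp\sqrt{a/(a+n)}$ for $a\ge\frac12$. So, for $j=2n\ge2$,
$$q_j(0)^2=\frac{2j+K-2}{K-2}\,\frac{(\frac12)_n}{n!}\,\frac{(\frac{K-2}2)_n}{(\frac{K-1}2)_n}\asymp\frac{L_j^{1/2}}j.\tag{7}$$

**The ReLU expansion.** Write $\varphi=\sum_ja_jq_j$. We have $\sum_ja_j^2=\frac12$, $a_0\asymp1$, $a_1=\frac12$, and $a_j=0$ for odd $j\ge3$. Pairing the distributional identity $\mathcal Lt_+=\delta_0-(K-1)t_+$ with $q_j\rho$ gives, for even $j\ge2$,
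$$a_j=-\frac{\sqrt K\rho_0\,q_j(0)}{(j-1)(j+K-1)},\qquad a_j^2\asymp j^{-1}L_j^{-3/2}.\tag{8}$$
By (6), $G=\sum_ja_j^2H_j$, where $H_j=(P_j(w_i\cdot w_{i'}))_{i,i'}$ is positive semidefinite of rank at most $N_j$. By [6], also $G_{ii'}=\kappa(w_i\cdot w_{i'})$, where
$$\kappa(t)=\frac t4+\frac{\sqrt{1-t^2}+t\arcsin t}{2\pi}=\frac t4+\sum_{j\ge0}\kappa_jt^{2j},\qquad\kappa_j=\frac{\binom{2j}j4^{-j}}{2\pi(2j-1)^2}\asymp(j+1)^{-5/2}.\tag{9}$$
Every matrix $((w_i\cdot w_{i'})^n)_{i,i'}$ is positive semidefinite.

Finally, let the polynomial $p=\sum_jp_jq_j$ involve only degrees with $a_j\ne0$. By (6), $\mathbf p(x)=\int\boldsymbol\varphi\,g\,d\mu$ for $g(y)=\sum_j(p_j/a_j)\sqrt{N_j}\,q_j(x\cdot y)$. Bessel's inequality gives
$$\mathbf p(x)^\top G^{-1}\mathbf p(x)\le\int g^2d\mu=\sum_jN_jp_j^2/a_j^2.\tag{10}$$

### A.2 Sample Efficiency at Every Width

We use three lemmas, proved after the theorem.

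**Lemma 1.** *Let $K\ge6$, let $m\ge3$ be odd, and put $\mathcal J=\{1\}\cup\{0,2,\ldots,m-1\}$. Then $\varphi=p+r$, where $p\in\operatorname{span}\{q_j:j\in\mathcal J\}$ and $r^2\le CL_m^{-3/2}\xi$ on $[-1,1]$. Here $\xi$ is a nonnegative polynomial of degree $2m+2$ with*
$$\int\xi\rho\le1,\qquad\max_{[-1,1]}\xi\le\frac{CN_m}{m^2(m+K)}.$$

**Lemma 2.** *For $d\ge K\ge6$ there are weights $Y_i\ge1$, depending only on $w_1,\ldots,w_d$, such that $\mathbb EY_i\le C$ and, with probability at least $1-2/d$,*
$$G^{-1}\preceq CL^{3/2}\operatorname{diag}(Y_i).$$

When $\ell\ge6$, let $m$ be the largest odd integer with $2m\le\ell$. Then $m\asymp\ell$ and $L_m\asymp L$. Moreover, $D_{2m}/D_m=\prod_{j=m+1}^{2m}(1+\frac{K-1}j)\ge K/2$. Hence
$$D_m\le\frac{2d}K,\qquad N_m\le\frac{4d}{m+K},\qquad B:=\max_{[-1,1]}\xi\le\frac{Cd}{m^2(m+K)^2}.\tag{11}$$

**Lemma 3.** *If $\ell\ge6$, then with this $m$ and the weights constructed for Lemma 2, $\ \sup_x\sum_iY_i\,\xi(w_i\cdot x)\lesssim d$.*

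**Proof of Theorem 1.** We first show that there is a subspace $U$ of dimension at least $d/3$, with orthogonal projection $\Pi_U$, such that
$$\sup_x\|\Pi_U\Psi(x)\|^2\lesssim L^{-3/2},\qquad\operatorname{tr}\Sigma^{-1}\lesssim d^2L^{3/2},\qquad\sup_x\Psi^\top\Sigma^{-1}\Psi\lesssim d.\tag{12}$$
For any finite set of pairs $(K,d)$, this holds with $U=\mathbb R^d$ because $\Sigma$ is almost surely invertible. We may therefore assume any event whose probability tends to one as $d\to\infty$, uniformly in $K$.

By (1) and Lemma 2, $\operatorname{tr}\Sigma^{-1}\le CdL^{3/2}\sum_is_i^{-2}Y_i$. Since $\mathbb Es_i^{-2}=K/(K-2)$, Markov's inequality gives the middle bound. For the other two we distinguish two cases.

*Case $\ell<6$.* Here $L\asymp1$ and $d<K^6$, so we may assume $S\succeq I/2$. As $d\to\infty$ we are in the narrow case of the proof of Lemma 2, where $Y_i=1$. Thus $\Sigma\succeq cI/d$. Since $\|\Psi\|\le1$, both bounds hold with $U=\mathbb R^d$.

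*Case $\ell\ge6$.* Here $d\ge K^6/720$, so (3) applies. Lemmas 1–3 give
$$\sup_x\|\mathbf r(x)\|^2\lesssim dL^{-3/2},\qquad\sup_x\mathbf r(x)^\top G^{-1}\mathbf r(x)\lesssim d.\tag{13}$$
The vectors $S\mathbf p(x)$ span a space of dimension at most
$$\sum_{j\in\mathcal J}N_j=K+D_{m-1}\le D_m\le d/3.$$
Each index belongs to $\mathcal I=\{i:s_i^2\le10\}$ independently with probability at least $0.9$, so we may assume $|\mathcal I|\ge2d/3$. Let $U$ consist of the vectors supported on $\mathcal I$ and orthogonal to every $S\mathbf p(x)$. Then $\dim U\ge d/3$ and
$$\|\Pi_U\Psi(x)\|^2\le10\,\|\mathbf r(x)\|^2/\|(Wx)_+\|^2.$$
The first bound in (12) follows from (3) and (13).

Next, $\sum_j(p_j-a_j)^2=\int r^2\rho\le CL_m^{-3/2}$, and (8) gives $a_j^2\ge cm^{-1}L_m^{-3/2}$ on $\mathcal J$. The sequence $N_j$ is increasing. By (10) and (11),
$$\mathbf p(x)^\top G^{-1}\mathbf p(x)\le2D_m+CmN_m\le Cd.$$
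With (13), this gives $\sup_x\boldsymbol\varphi^\top G^{-1}\boldsymbol\varphi\lesssim d$. Now (1) and (3) give the last bound in (12).

To prove (a), apply Cauchy–Schwarz on an event where the bounds (12) hold:
$$\operatorname{tr}V_k^{-1}\ge\frac{(\dim U)^2}{\operatorname{tr}(\Pi_UV_k)}\ge\frac{d^2/9}{\lambda d+C_\eta kL^{-3/2}},\tag{14}$$
$$\sup_x\Psi^\top V_k^{-1}\Psi\ge\operatorname{tr}(\Sigma V_k^{-1})\ge\frac{d^2}{\operatorname{tr}(\Sigma^{-1}V_k)}\ge\frac{d^2}{C_\eta(\lambda d^2L^{3/2}+kd)}.$$

To prove (b), apply (4) to $\Sigma^{-1/2}\Psi(\theta_s)$ with $R=C_\eta d$. With probability at least $1-\delta$, $V_k\succeq\lambda I+k\Sigma/2$. Therefore
$$\operatorname{tr}V_k^{-1}\le\min\Big\{\frac d\lambda,\ \frac2k\operatorname{tr}\Sigma^{-1}\Big\},\qquad\Psi^\top V_k^{-1}\Psi\le\frac2k\Psi^\top\Sigma^{-1}\Psi.$$
Use (12) and enlarge $C_\eta$. ∎

**Proof of Lemma 1.** We interpolate $|t|$ at the zeros of a suitable polynomial, a method going back to Bernstein. The zeros of $q_m$ are real, simple and symmetric, so
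$$J(t):=\frac{(1-t^2)q_m(t)}{t\,q_m'(0)}=\prod_a\Big(1-\frac{t^2}{t_a^2}\Big)$$
for some $t_a>0$. Differentiating the Gegenbauer equation at zero gives
$$\Omega^2:=\sum_at_a^{-2}=1-\frac{q_m'''(0)}{6q_m'(0)}=1+\frac{(m-1)(m+K-1)}6\asymp KL_m.$$
Define
$$e(t)=\frac2\pi J(t)\int_0^\infty\frac{u^2\,du}{(t^2+u^2)J(\mathrm iu)}.$$
Since $J(\mathrm iu)\ge1+\Omega^2u^2$, we have $|e|\le|J|/\Omega$. Also
$$|t|+e(t)=\frac2\pi\int_0^\infty\frac{t^2J(\mathrm iu)+u^2J(t)}{(t^2+u^2)J(\mathrm iu)}\,du.$$
The numerator vanishes at $t=\pm\mathrm iu$. The integrand, and hence the integral, is thus an even polynomial in $t$ of degree at most $m-1$. Put
$$r=-\frac{\sqrt K}2e,\qquad p=\varphi-r,\qquad\xi(t)=\frac{\big((1-t^2)q_m(t)/t\big)^2}{2m+K-2}.$$
Then $p$ has the required form. The identity $P_m'(0)=mP_{m-1}(0)$, the ratio $N_m/N_{m-1}\asymp(m+K)/m$, and (7) give $q_m'(0)^2\asymp(m+K)L_m^{1/2}$. Hence
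$$r^2\le\frac{K(2m+K-2)}{4\Omega^2q_m'(0)^2}\,\xi\le CL_m^{-3/2}\xi.$$

*The mean of $\xi$.* Write $q=q_m$. Integration by parts gives $\int(1-t^2)f'\rho=(K-1)\int tf\rho$ for polynomials $f$. With $f=q^2/t$, this reads
$$2\int\frac{qq'}t\rho-\int\frac{q^2}{t^2}\rho-2\int tqq'\rho+1=K-1.$$
The first two integrals are equal, because $q$ is orthogonal to $(q/t)'$. The third equals $m$. So $\int(q/t)^2\rho=2m+K-2$, and $\int\xi\rho\le1$.

*The maximum of $\xi$.* It suffices to prove $|(1-t^2)P_m(t)/t|\le C/m$. Laplace's representation [15] is
$$P_j(t)=\mathbb E\big(t\pm\mathrm i\sqrt{(1-t^2)(1-v)}\big)^j,\qquad v\sim\mathrm{Beta}(\tfrac{K-2}2,\tfrac12),$$
with an independent fair sign. By (5), for integers $1\le n\le(K-2)/2$,
$$|P_j(t)|\le\mathbb Ee^{-j(1-t^2)v/2}\le n!\,\big(j(1-t^2)/2\big)^{-n}.$$
Taking $n=1$ settles $|t|\ge\frac12$.

For $|t|\le\frac12$, use $P_m'=\frac{m(m+K-2)}{K-1}\tilde P_{m-1}$, where $\tilde P$ belongs to dimension $K+2$. The prefactor is at most $m^2$. As $K\ge6$, we may take $n=3$ in that dimension. This gives $|P_m'|\le C/m$ on $[-\frac12,\frac12]$, and $P_m(0)=0$ finishes the proof. ∎

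**Proof of Lemma 2.** Put $\omega=(K-1)/(\ell+1)$. Fix an absolute $\omega_0$ such that $(1+\omega/8)^4\ge(e(1+\omega))^3$ whenever $\omega\ge\omega_0$.

*Narrow case: $\omega\ge\omega_0$.* Set $Y_i=1$. We use diagonal dominance of entrywise powers, as in [16]. We have $d<D_{\ell+1}\le(e(1+\omega))^{\ell+1}$. For $n=4(\ell+1)$,
$$\mathbb E(w_1\cdot w_2)^{2n}=\prod_{a=1}^n\Big(1+\frac{K-1}{2a-1}\Big)^{-1}\le(1+\omega/8)^{-n}\le d^{-3}.$$
So $\sum_{i\ne i'}(w_i\cdot w_{i'})^{2n}\le\frac12$ with probability at least $1-2/d$. The same then holds for all larger even powers. By (9),
$$G\succeq\frac12\sum_{j\ge n}\kappa_jI\succeq c\ell^{-3/2}I\succeq cL^{-3/2}I.$$

*Wide case: $\omega<\omega_0$.* Now $K\le C\ell$. Put $h=d^{-1/(K-1)}$. From $d<\binom{K+\ell}{K-1}$ we get
$$h^{-1}\le C\ell/K,\qquad K^{3/2}h^{-3}\le CL^{3/2}.\tag{15}$$
Define
$$\Delta(w,w')=\sqrt{1-(w\cdot w')^2},\qquad\Delta_i=\min_{j\ne i}\Delta(w_i,w_j),\qquad Y_i=\max\{1,(h/\Delta_i)^3\}.$$
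By (5), $\mathbb P(\Delta_i\le y)\le(y/h)^{K-1}$, so $\mathbb EY_i\le5/2$. By (15), it remains to prove the deterministic bound
$$z^\top Gz\ge cK^{-3/2}\sum_iz_i^2\Delta_i^3\qquad(z\in\mathbb R^d).\tag{16}$$
We compare with compactly supported kernels, following the approach to distance matrices in [17, 18].

Let the signed measure $\nu$ put mass $z_i$ at each of $\pm w_i$ and mass $-2\sum_iz_i$ at the origin. Its total mass and first moment vanish. Its cubic energy is
$$\mathcal E:=\iint\|y-y'\|^3d\nu\,d\nu=2^{7/2}\sum_{j\ge0}\binom{3/2}{2j}\sum_{i,i'}z_iz_{i'}(w_i\cdot w_{i'})^{2j}-8\Big(\sum_iz_i\Big)^2.$$
Since $\binom{3/2}{2j}\le C\kappa_j$, (9) gives $\mathcal E\le Cz^\top Gz$.

Let $\zeta\in\mathbb R^K$ have independent coordinates with density proportional to $(\sin(u/6)/u)^6$. They have finite fourth moment, and their characteristic function vanishes outside $(-1,1)$. Let $Z=\sqrt K\,O\zeta$ for an independent uniform rotation $O$, and put $\psi(y)=\mathbb E\cos(Z\cdot y)$.

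The function $\psi$ is positive definite and $\psi(0)=1$. It vanishes for $\|y\|\ge1$, because some coordinate of $\sqrt KO^\top y$ then has modulus at least one. Rotation invariance and the fourth moment give $\mathbb E|Z\cdot y|^3=A\|y\|^3$ with $A\le CK^{3/2}$.

For an absolute $c_0>0$, scaling gives
$$\int_0^\infty\Big(\cos\frac u\varepsilon-1+\frac{u^2}{2\varepsilon^2}\Big)\varepsilon^2\,d\varepsilon=c_0|u|^3,$$
and the integrand is nonnegative. Substitute $u=Z\cdot(y-y')$, take expectations, and integrate against $\nu\otimes\nu$. The constant and quadratic terms vanish, leaving
$$c_0A\mathcal E=\int_0^\infty\Big[\iint\psi\Big(\frac{y-y'}\varepsilon\Big)d\nu\,d\nu\Big]\varepsilon^2\,d\varepsilon.$$
The bracket is the quadratic form of a positive semidefinite matrix with unit diagonal. Every other atom is at distance at least $\Delta_i$ from $w_i$, so the row of $w_i$ has no off-diagonal entries when $\varepsilon\le\Delta_i$. The bracket is therefore at least $\sum_{i:\Delta_i\ge\varepsilon}z_i^2$. Integration proves (16). ∎

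**Proof of Lemma 3.** Let $f_i:\mathbb S\to[0,R]$ be independent random polynomials of degree at most $2m+2$. We claim that
$$\mathbb E\sup_x\sum_if_i(x)\le C\Big(\sup_x\sum_i\mathbb Ef_i(x)+RK\log m\Big).\tag{17}$$
By Bernstein's derivative inequality on great circles, the supremum is at most twice the maximum over a geodesic $1/(4m+4)$-net of size $(Cm)^K$. At each net point, $\mathbb Ee^{f_i/R}\le\exp((e-1)\mathbb Ef_i/R)$. Summing exponential moments over the net and applying Jensen's inequality proves (17).

By (11), $BK\log m\le Cd$. Thus $\mathbb E\sup_x\sum_i\xi(w_i\cdot x)\le Cd$, which settles the narrow case.

In the wide case fix $\eta\in(0,1)$. By (5), all $\Delta(w_i,w_j)$ with $i\ne j$ are at least $\eta h^2$, except with probability $\eta$. On this event $Y_i\le1+\max_{j\ne i}\chi(w_i,w_j)$, where
$$\chi=(h/\Delta)^3\,\mathbf 1\{\eta h^2\le\Delta\le h\}.$$
We have $\chi\le(\eta h)^{-3}$. Also, by (5), $\bar\chi:=\int\chi(w,w')\,d\mu(w)\le Ch^{K-1}=C/d$.

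To decouple the weights, take an independent uniformly random subset $\mathcal A$ of the indices, and put $Y_{\mathcal A}(w)=\max_{j\notin\mathcal A}\chi(w,w_j)$, with an empty maximum equal to zero. Any given $i\ne j$ satisfy $i\in\mathcal A$, $j\notin\mathcal A$ with probability $\frac14$. Hence
$$\mathbb E\sup_x\sum_i\xi(w_i\cdot x)\max_{j\ne i}\chi(w_i,w_j)\le4\,\mathbb E\sup_x\sum_{i\in\mathcal A}\xi(w_i\cdot x)Y_{\mathcal A}(w_i).$$
Condition on $\mathcal A$ and on $(w_j)_{j\notin\mathcal A}$, and apply (17). The right side is at most
$$Cd\ \mathbb E\sup_x\sum_{j=1}^dg_j(x)+CB(\eta h)^{-3}K\log m,\qquad g_j(x)=\int\xi(w\cdot x)\chi(w,w_j)\,d\mu(w).$$
The $g_j$ are independent polynomials of degree at most $2m+2$, with values in $[0,B\bar\chi]$ and means at most $\bar\chi$. By (17), the first term is at most $Cd\bar\chi(d+BK\log m)\le Cd$. By (11) and (15), the second is at most
$$C\eta^{-3}d\,\frac{m\log m}{K^2(m+K)^2}\le C\eta^{-3}d.$$
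Markov's inequality completes the proof. ∎

### A.3 Polynomial Widths

Here limits are in probability, and constants may depend on $\alpha,\beta$. Put $\Lambda(x)=\boldsymbol\varphi(x)^\top G^{-1}\boldsymbol\varphi(x)$. This is the sum of squares of any $L^2(\mu)$-orthonormal basis of the span of the neurons. By (3) and $\|S-I\|\to0$,
$$\Gamma_{\rm pred}=(1+o(1))\frac{\sup\Lambda}d,\qquad\operatorname{tr}\Sigma^{-1}=(1+o(1))\frac d2\operatorname{tr}G^{-1}.\tag{18}$$
We use Proposition 3 of [8] in the following form: *if $j$ and $\varepsilon>0$ are fixed and $d\le K^{j-\varepsilon}$, then $\|H_j-I\|\to0$ as $K\to\infty$.*

**Proof of Theorem 2(a).** Let $b$ be the largest member of $\{1,2,4,6,\ldots\}$ below $\beta$. Now take
$$p=\sum_{j\le b}a_jq_j,\qquad r=\varphi-p,\qquad\tau=\sum_{j>b}a_j^2\asymp1.$$
Every $j>b$ with $a_j\ne0$ exceeds $\beta$. By (8), the tails of $\sum_ja_j^2$ are small uniformly in $K$. The cited proposition and $H_j\succeq0$ therefore give
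$$G\succeq\sum_{j>b}a_j^2H_j\succeq(\tau-o(1))I.\tag{19}$$

We next show that
$$\sup_x\|\mathbf r(x)\|^2\le(\tau+o(1))\,d.\tag{20}$$
Put $u=\sqrt Kt$. Its moments converge to Gaussian moments, so $p$ has bounded coefficients as a polynomial in $u$. For fixed $T\ge1$, with $C$ independent of $T$,
$$r^2\le r^2\mathbf 1_{|u|\le T}+C\big(u^{2b}-u^{2b}\mathbf 1_{|u|\le T}\big).$$
Average over $t=w_i\cdot x$. The two truncated functions have bounded total variation, and half-spaces have VC dimension $K+1=o(d)$. By the Vapnik–Chervonenkis theorem, their averages differ from their means by $o(1)$, uniformly in $x$.

The same holds for $u^{2b}=(u^b)^2$. To see this, apply (4) to an orthonormal basis of the spherical polynomials of degree at most $b$. Its size and its constant sum of squares are both $O(K^b)=o(d/\log d)$. Finally, $\mathbb E[u^{2b}\mathbf 1_{|u|>T}]\le C/T^2$. Letting $T\to\infty$ proves (20).

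By (10), $\mathbf p^\top G^{-1}\mathbf p\le\sum_{j\le b}N_j=o(d)$. By (19) and (20), $\mathbf r^\top G^{-1}\mathbf r\le(1+o(1))d$ uniformly. The triangle inequality gives $\sup\Lambda\le(1+o(1))d$, so $\Gamma_{\rm pred}\to1$.

By (18) and (19), $\operatorname{tr}\Sigma^{-1}\le(1+o(1))d^2/(2\tau)$. The orthogonal complement $U$ of all $S\mathbf p(x)$ has dimension $d-o(d)$. By (3) and (20), $\sup_x\|\Pi_U\Psi\|^2\le2\tau+o(1)$. As in (14), every $M$ satisfies $\operatorname{tr}M^{-1}\ge(1-o(1))d^2/(2\tau)$. Hence $\Gamma_{\rm lat}\to1$. ∎

**Proof of Theorem 2(b).** Hold out $\lfloor\sqrt d\rfloor$ neurons. In this proof $G$, $H_j$ and $\Lambda_0$ refer to the remaining $d'$ neurons, and $\Pi$ is the projection onto their span in $L^2(\mu)$. The function $\Lambda\ge\Lambda_0$ still refers to all $d$ neurons.

Put $\varphi_w(x)=\varphi(w\cdot x)$ and $F(w)=(\Pi\varphi_w)(w)$. The residual $\varphi_w-\Pi\varphi_w$ has squared norm at most $\frac12$. So each held-out direction $w$ satisfies
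$$\Lambda(w)\ge\Lambda_0(w)+2\big(\sqrt K-F(w)\big)^2.\tag{21}$$

We show that $F$ has a large mean. Since $F(w)=\sum_{i,i'}\varphi(w_i\cdot w)(G^{-1})_{ii'}\kappa(w_{i'}\cdot w)$ and $\kappa=\sum_ja_j^2P_j$, (6) gives
$$\int F\,d\mu=\sum_j\frac{a_jn_j}{\sqrt{N_j}},\qquad n_j=a_j^2\operatorname{tr}(G^{-1}H_j).$$
Here $\sum_jn_j=d'$, and $0\le n_j\le N_j$ because $a_j^2H_j\preceq G$. Degrees below $\beta$ contribute at most $\sum_{j<\beta}\sqrt{N_j}=o(\sqrt d)$ in absolute value. Degrees above $\beta$ contribute at most $d/\sqrt{N_{\beta+1}}=o(\sqrt d)$.

For degree $\beta$, we have $N_\beta\asymp d$ and $|a_\beta|\asymp1$. The variables $P_\beta(w_i\cdot w_{i'})^2$, $i<i'$, are pairwise independent, lie in $[0,1]$, and have mean $1/N_\beta$. By Chebyshev's inequality, $\|H_\beta\|_F^2\le Cd$ with probability tending to one.

Since $\operatorname{tr}G=d'/2$, the spectral projection $E$ of $G$ above a level $T$ has rank at most $d/T$. For a sufficiently large constant $T$,
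$$\operatorname{tr}(G^{-1}H_\beta)\ge\frac{\operatorname{tr}((I-E)H_\beta)}T\ge\frac{d'-\sqrt{d/T}\,\|H_\beta\|_F}T\ge cd.$$
Consequently, for some constant $\gamma\in(0,1)$, we have $|\int F\,d\mu|\ge2\gamma\sqrt d$ with probability tending to one.

Put $\varepsilon=\gamma^3/8$. If $\sup\Lambda_0>(1+\varepsilon)d$, then (18) already gives the claim. Otherwise $|F|\le\sqrt{\Lambda_0/2}\le\sqrt d$, so
$$\mu(|F|\ge\gamma\sqrt d)\ge\gamma.$$
Since $\int\Lambda_0\,d\mu=d'$, Markov's inequality for $(1+\varepsilon)d-\Lambda_0$ gives
$$\mu\big(\Lambda_0<(1-\gamma^2/2)d\big)\le\gamma/4+o(1).$$
As $K=o(d)$, the right side of (21) eventually exceeds $(1+\varepsilon)d$ on a set of measure at least $\gamma/2$. The held-out directions are independent of this set, so one of them lies in it with probability tending to one. Apply (18). ∎

### A.4 The Two Examples

**Proof of Proposition 1.** Every $M$ has trace at most one, so $\operatorname{tr}M^{-1}\ge d^2$. The queries $W^{-1}e_i$ give $\Psi=e_i$, and their uniform distribution attains this bound.

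The argument for (19) applies with $b=1$, and $\tau=\frac14-a_0^2\to\tau_*:=\frac14-\frac1{2\pi}$. By (2), Fubini's theorem and Markov's inequality, with probability tending to one the set where $|\|(Wx)_+\|^2-d/2|>\varepsilon d$ has exponentially small measure. Its contributions to $\Sigma$ and $SGS/d$ are then exponentially small. Since $G\succeq cI$, the trace formula in (18) remains valid.

The matrix $\sum_{j\ge2}a_j^2H_j-\tau I$ has trace zero and eigenvalues at least $-o(1)$, so its nuclear norm is $o(d)$. The term $a_0^2H_0$ has rank one. The resolvent identity and eigenvalue interlacing give
$$\operatorname{tr}G^{-1}=\operatorname{tr}(H_1/4+\tau I)^{-1}+o(d).$$
The spectral distribution of $H_1=S^{-1}WW^\top S^{-1}/K$ converges to the Marchenko–Pastur law of ratio one. Under this law, $1/(x+y)$ has mean $(\sqrt{1+4/y}-1)/2$ for $y>0$. Therefore
$$\Gamma_{\rm lat}=(1+o(1))\frac{\operatorname{tr}G^{-1}}{2d}\to\sqrt{1+1/\tau_*}-1=\sqrt{\frac{5\pi-2}{\pi-2}}-1.\qquad∎$$

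**Proof of Proposition 2.** Divide the circle into $n=\lceil d^{3/2}/\log d\rceil$ equal arcs. With probability tending to one, some arc contains three weight directions. Indeed, a Poisson sample of mean size $d/2$ has at most $d$ points with probability tending to one. Its arcs independently contain at least three points with probability of order $(d/n)^3$, and $n(d/n)^3\to\infty$.

Let $z\ne0$ be a linear relation among the three corresponding rows of $W$, and put $f=\langle z,\Psi\rangle$. This function is nonzero because $\Sigma$ is invertible. It vanishes whenever the three preactivations have the same sign, so its support has measure at most $2/n$. By Cauchy–Schwarz,
$$d\,\Gamma_{\rm pred}\ge\frac{\sup f^2}{z^\top\Sigma z}=\frac{\sup f^2}{\int f^2d\mu}\ge\frac n2.\qquad∎$$
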